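# Skew-t kernels and the exact number of clusters of a kernel density estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based clustering reads the number of groups from the modes of a kernel density estimate (KDE). The usual KDE has spurious modes in the tails, which are removed by trimming or pruning. We show that a heavy-tailed kernel can remove all of them by itself, and we determine when it does. Consider a positive density on $\mathbb R^d$ with nondegenerate critical points and regular tails of index $\alpha\in(0,\infty]$, a skew-t kernel with $\nu$ degrees of freedom, and a bandwidth $n^{-\gamma}$ with $\gamma>0$. There is a phase transition at

$$\gamma^*=\min\Big\{\frac1{d+4},\ \frac{1-\nu/\alpha}{d+2+\nu},\ \frac1{d+1+\nu}-\frac1\alpha\Big\}.$$

For $\gamma<\gamma^*$, with probability tending to one, the KDE has exactly the right number of critical points of every index on all of $\mathbb R^d$. For $\gamma>\gamma^*$ its number of clusters diverges. With normal and skew-normal kernels it diverges for every $\gamma>0$. For light-tailed $C^3$ densities, a centred kernel with $2<\nu<4$ gives both the exact number of clusters and the minimax rate for the modes. For Weibull-type tails and $\nu>2$ we find the critical bandwidth with its constant, and in one dimension we show that a small slant towards the longer tail lowers it. For product kernels and light-tailed product densities, $\nu$ is replaced by the sum of the degrees of freedom.

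**Keywords:** Asymmetric kernels, Cluster tree, Critical bandwidth, Density-based clustering, Kernel density estimation, Spurious modes.

## 1 Introduction

In density-based clustering, the groups are the connected components of the upper level sets of a density. As the level varies they form a tree whose leaves are the modes (Hartigan, 1975; Azzalini and Torelli, 2007; Chacón, 2015). A main attraction of the approach is that the user does not choose the number of clusters: one estimates the density and counts the leaves.

For the ordinary KDE, theory supports this count only when the tails are left out. On compact regions, the number of modes was analysed by Mammen et al (1992), Mammen (1995) and Konakov and Mammen (1997), and the critical order of the bandwidth is $n^{-1/(d+4)}$. Hall and York (2001) restricted the test of Silverman (1981) to a compact interval because of the tails, and Hall et al (2004) studied compactly supported kernels. On the whole line, Geshkovski et al (2024) proved that a Gaussian KDE of a normal sample has on average of order $h^{-1}\sqrt{\log(1/h)}$ modes, for bandwidths $n^{-1+c}\le h\le n^{-c}$. The established remedies add a second stage with its own tuning. They prune the tree (Kpotufe and von Luxburg, 2011; Chaudhuri et al, 2014), test the modes (Genovese et al, 2016), or merge small or insignificant clusters (Chen et al, 2016; Wang and Hu, 2026).

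The kernel itself is commonly regarded as unimportant in this problem; see for instance Casa et al (2020). Salehi et al (2023) took the opposite view. They replaced the normal and $t_7$ kernels of `pdfCluster` (Azzalini and Menardi, 2014) by skew-normal (SN) and skew-t (ST) kernels fitted to the data, and compared the resulting clusters numerically. Their work raises the question of whether the slant and the degrees of freedom can change the clustering in large samples, and how they should be chosen. The closest precedent we know is Hall (1987), who showed that Kullback–Leibler loss depends on the interaction between the tails of the kernel and those of the density.

We show that the kernel decides whether the number of clusters is estimated consistently. With an ST kernel, the bulk of the sample gives the KDE a small inward slope at every remote point. This slope can be negligible for estimation and still dominate all the noise in the tails. We find the critical exponent of the bandwidth in every dimension, for regular tails of any weight. For Weibull-type tails and $\nu>2$ we also find the critical constant. To our knowledge, these are the first results in which an unmodified KDE with a polynomially small bandwidth recovers the number of modes of a density with unbounded support.

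Section 2 sets out the estimator and the assumptions. Section 3 derives the critical bandwidth and the effect of the slant. Section 4 gives the consequences for clustering and treats product kernels, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 A KDE with a heavy-tailed kernel

Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. With $K_h(z)=h^{-d}K(z/h)$, put

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad g=\mathrm E\hat f=f*K_h,\qquad v(x)=h^{-d}\,\mathrm E\,K\Big(\frac{x-X}h\Big)^2. \tag{1}$$

We use the following assumptions.

- **(A1)** $f$ is positive and $C^2$, and its critical points are nondegenerate.
- **(A2)** $x^\top\nabla\log f(x)\to-(d+\alpha)$ as $|x|\to\infty$, for some $\alpha\in(0,\infty]$.
- **(A3)** For every $\varepsilon>0$, $|x||\nabla f(x)|+|x|^2|\nabla^2f(x)|=O(f(x)^{1-\varepsilon})$ as $|x|\to\infty$.

By (A1) and (A2), $f$ has finitely many critical points and $\log f(x)/\log|x|\to-(d+\alpha)$. We call $f$ *light-tailed* if $\alpha=\infty$, and then set $1/\alpha=0$. All finite mixtures of normal, SN, Student and ST densities satisfy (A2) and (A3).

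The *number of clusters* $N(F)$ of a density $F$ is the number of leaves of its cluster tree. Formally, it is the supremum of the sizes of families of disjoint sets, each a connected component of some $\{F\ge t\}$ with $t>0$. We say that $\hat f$ is *exact* if all its critical points in $\mathbb R^d$ are nondegenerate and it has as many of each Morse index as $f$. In that case $N(\hat f)=N(f)$, the number of modes of $f$.

The ST kernel with parameter $\theta=(\xi,\Omega,\lambda,\nu)$ is (Azzalini and Capitanio, 2003)

$$K(u)=2\,t_d(z;\Omega,\nu)\,T\Big(\lambda^\top z\sqrt{\frac{\nu+d}{\nu+z^\top\Omega^{-1}z}};\ \nu+d\Big),\qquad z=u-\xi. \tag{2}$$

Here $t_d$ is the Student density with positive definite scale matrix $\Omega$ and $\nu>0$ degrees of freedom, $T$ is the univariate Student distribution function, and $\lambda\in\mathbb R^d$ is the slant. Thus $h^2\Omega$ acts as a full bandwidth matrix. Throughout, $\Theta$ denotes a compact set of such parameters.

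Our main negative result applies more widely. We say that a $C^\infty$ probability density $K$ has *decay* $\nu>0$ if

$$|\nabla^kK(u)|\le C(1+|u|)^{-d-\nu-k},\qquad k=0,1,2,3. \tag{3}$$

Normal and SN kernels have decay $\nu$ for every $\nu$.

**Lemma 1** *The following hold for the kernel (2), uniformly in $\theta\in\Theta$.*

*(a) $K$ satisfies (3), and $K(u)\ge c(1+|u|)^{-d-\nu}$.*

*(b) As $t\to\infty$, $t^{d+\nu}K(tu)$ converges with its gradient, locally uniformly on $u\neq0$, to a positive function $\kappa(u)$ that is homogeneous of degree $-d-\nu$. In particular $\tau(u):=u^\top\nabla K(u)/K(u)\to-(d+\nu)$ as $|u|\to\infty$.*

*(c) If $u_0$ maximizes $K$, then $(u-u_0)^\top\nabla K(u)\le0$ for all $u$.*

The next lemma gives the slope that suppresses the spurious modes.

**Lemma 2** *Assume (A1) and (A2). There are $R\ge1$ and $c_0>0$ such that, for all $\theta\in\Theta$, $h\le1$ and $|x|\ge R$,*

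$$|\nabla g(x)|\ge c_0\,\frac{g(x)}{|x|},\qquad g(x)\ge c_0\,h^\nu|x|^{-d-\nu}. \tag{4}$$

**Proof** Both lemmas are proved in the Appendix.

## 3 Finding the critical bandwidth

### 3.1 The critical exponent

Define $\gamma^*(\nu,\alpha)=\min\{\gamma_1,\gamma_2,\gamma_3\}$, where

$$\gamma_1=\frac1{d+4},\qquad\gamma_2=\frac{1-\nu/\alpha}{d+2+\nu},\qquad\gamma_3=\frac1{d+1+\nu}-\frac1\alpha. \tag{5}$$

Each term corresponds to one source of spurious modes. The first comes from noise near a true mode. The second comes from noise in the shell where $f$ is comparable to $h^\nu\kappa$. The third comes from isolated extreme observations.

**Theorem 1** *Assume (A1) and (A2), let $K$ be given by (2), and let $\varepsilon>0$ and $\bar h_n\to0$. With probability tending to one, $\hat f$ is exact simultaneously for all $\theta\in\Theta$ and all $h$ with*

$$n^{-\gamma^*(\nu,\alpha)+\varepsilon}\le h\le\bar h_n. \tag{6}$$

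*Moreover, in probability and uniformly over these $(\theta,h)$, $\sup|\hat f-f|\to0$ and the critical points of $\hat f$ converge, one to one, to those of $f$ with the same index.*

The statement is simultaneous, so it covers semi-parametric estimators. The parameters $\theta$ and $h$ may depend on the data in any way, provided that $\theta\in\Theta$ and (6) holds.

For the converse, say that a nonrandom sequence $h=h_n\to0$ has *exponent* $\gamma\in[0,\infty]$ if $\log(1/h)/\log n\to\gamma$.

**Theorem 2** *Assume (A1)–(A3). Let $K$ be any fixed kernel with decay $\nu$, and let $h$ have exponent $\gamma>\gamma^*(\nu,\alpha)$. Then $\mathrm P\{N(\hat f)\ge n^c\}\to1$ for some $c>0$.*

**Proof** Both theorems are proved in the Appendix.

**Remark 1** Letting $\nu\to\infty$ in Theorem 2, normal and SN kernels give $N(\hat f)\to\infty$ in probability for every exponent $\gamma>0$. If $\alpha<\infty$, they do so for every sequence $h\to0$.

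**Remark 2** We have $\gamma^*>0$ exactly when $\nu<\alpha-d-1$. Hence, under (A1)–(A3), some kernel of the class (3) and some sequence $h\to0$ estimate the number of clusters consistently if and only if $\alpha>d+1$. For polynomial tails, the kernel must be strictly heavier than the data. Matching it to them, with $\nu=\alpha<\infty$, fails for every $h\to0$.

### 3.2 The critical constant

For light tails and $\nu>2$, the critical exponent is $1/D$, where $D=d+2+\nu$. To locate the transition precisely, we assume that the tails are of Weibull type.

- **(A4)** $f=e^{-\psi}$, where $\nabla^2\psi$ grows at most polynomially and $\nabla\psi(x)=\nabla q(x)+o(|x|^{p-1})$ as $|x|\to\infty$. The function $q$ is positive and $C^1$ away from the origin, and positively homogeneous of degree $p>0$.

This implies $\psi\sim q$, (A2) with $\alpha=\infty$, and (A3). It holds for normal and SN densities, for finite normal mixtures with a common covariance matrix, and for all finite univariate mixtures of normal and SN densities.

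Let $V=\int\nabla K\nabla K^\top$, $\langle a,b\rangle=a^\top V^{-1}b$ and $\|a\|^2=\langle a,a\rangle$. Put

$$J=\|\nabla q\|\,\|\nabla\kappa\|-\langle\nabla q,\nabla\kappa\rangle,\qquad\Gamma=\min_{q(z)=1}J(z). \tag{7}$$

Since $z^\top\nabla q(z)>0>z^\top\nabla\kappa(z)$, we have $\Gamma>0$.

**Theorem 3** *Assume (A1) and (A4), let $K$ be a fixed ST kernel with $\nu>2$, and set*

$$h_n^*=\Big(\frac{\nu\log n}{D}\Big)^{1/p}\Big(\frac d{\nu\,\Gamma\,n}\Big)^{1/D}. \tag{8}$$

*Let $0<\varepsilon<1$ and let $h\to0$ be nonrandom.*

*(i) If $h\ge(1+\varepsilon)h_n^*$, then $\hat f$ is exact with probability tending to one.*

*(ii) If $h\le(1-\varepsilon)h_n^*$, then $N(\hat f)\to\infty$ in probability.*

**Proof** See the Appendix.

### 3.3 The slant in the one-dimensional case

When $d=1$, there are scales $\sigma_\pm>0$ with $q(x)=(|x|/\sigma_\pm)^p$ for $\pm x>0$. For example, an SN density with slant $\lambda_0>0$ has $\sigma_+/\sigma_-=\sqrt{1+\lambda_0^2}$.

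**Corollary 1** *In Theorem 3, let $d=1$, $\Omega=1$ and $\sigma_+>\sigma_-$, and regard $h_n^*$ as a function of $\lambda$. Then $h_n^*(\lambda)<h_n^*(-\lambda)$ for all $\lambda>0$. For all sufficiently small $\lambda>0$, the ratio $h_n^*(\lambda)/h_n^*(0)$ is a constant smaller than one.*

**Proof** For $\pm x>0$ we have $\kappa(x)=c_\nu T(\pm\lambda\sqrt{\nu+1};\nu+1)|x|^{-1-\nu}$. Evaluating (7) at $z=\pm\sigma_\pm$ gives

$$\Gamma(\lambda)=\frac{2p(1+\nu)c_\nu}{V(\lambda)}\,\min_\pm\frac{T(\pm\lambda\sqrt{\nu+1};\nu+1)}{\sigma_\pm^{\nu+3}}.$$

The function $V$ is differentiable, and it is even by reflection. Hence $\Gamma(\lambda)>\Gamma(-\lambda)$ for $\lambda>0$. Near $\lambda=0$ the minimum is attained at the plus sign, so $\Gamma'(0)>0$. ∎

There are therefore bandwidths at which a skewed kernel finds the exact number of clusters while the symmetric Student kernel finds unboundedly many. This is not because the skewed kernel is wider, since its variance is in fact smaller.

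## 4 Clustering via the heavy-tailed KDE

### 4.1 The cluster tree at the optimal rate

Theorem 1 recovers the whole tree. The height at which two points merge in the tree of $F$ is the supremum of the $t$ for which they lie in one component of $\{F\ge t\}$. This height is 1-Lipschitz in $F$ for the uniform norm (Eldridge et al, 2015), and for $F=f$ it is continuous in the two points. Under (6), the leaves of $\hat f$ therefore correspond to those of $f$, and all their merge heights converge in probability.

This need not cost anything in the rate of estimation. With three derivatives, the minimax rate for a mode is $n^{-2/(d+6)}$ (Tsybakov, 1990).

**Corollary 2** *Let $f\in C^3$ satisfy (A1)–(A3) with $\alpha=\infty$. Let $K$ be a fixed ST kernel with $\nu>2$ and mean zero, and let $h\asymp n^{-1/(d+6)}$. If $\nu<4$, then $\hat f$ is exact with probability tending to one, and it estimates every critical point with error $O_P(n^{-2/(d+6)})$. If $\nu>4$, then $N(\hat f)\to\infty$ in probability.*

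**Proof** Here $\gamma^*=1/(d+2+\nu)$, so Theorems 1 and 2 give everything except the rate. Let $x_0$ be a critical point of $f$, and let $\chi$ be a smooth compactly supported function equal to one near $x_0$. By Taylor's formula, $\chi f$ contributes $O(h^2)$ to $\nabla g(x_0)$. By (3), $(1-\chi)f$ contributes $O(h^\nu)$. The variance of $\nabla\hat f(x_0)$ is $O(1/(nh^{d+2}))$, so $\nabla\hat f(x_0)=O_P(n^{-2/(d+6)})$. The proof of Theorem 1 shows that $\nabla^2\hat f\to\nabla^2f$ locally uniformly in probability. The rate follows because $\nabla^2f(x_0)$ is invertible. ∎

**Remark 3** The range $2<\nu<4$ does not depend on the dimension. It contains $\nu=3$ and excludes $\nu=7$. Under (A4), Theorem 3 shows that $\nu=4$ also fails at this bandwidth.

### 4.2 Product kernels

Azzalini and Menardi (2014) and Salehi et al (2023) use products of univariate kernels. In generic directions a product has much lighter tails than (2), and this changes the threshold.

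**Theorem 4** *Let $f(x)=\prod_{j=1}^df_j(x_j)$, where each univariate density $f_j$ satisfies (A1)–(A3) with $\alpha=\infty$. Let $K(u)=\prod_jK_j(u_j)$, where $K_j$ is a fixed univariate ST kernel with $\nu_j$ degrees of freedom, and put $\nu=\sum_j\nu_j$. Let $h$ have exponent $\gamma<1/d$. If $\gamma<\gamma^*(\nu,\infty)$, then $\hat f$ is exact with probability tending to one. If $\gamma>\gamma^*(\nu,\infty)$, then $N(\hat f)\to\infty$ in probability.*

**Proof** See the Appendix.

**Remark 4** If $d\ge2$ and all the factors have finite variance, then $\nu>4$. Such a product kernel fails at $h\asymp n^{-1/(d+6)}$ even for standard normal data, where the kernel (2) with $\nu=3$ succeeds. The bandwidth that Salehi et al (2023) obtain for a fixed nonzero slant has exponent $1/(d+2)$, which exceeds the threshold for every $\nu$. That exponent comes from a bias term of order $h$, which centring the kernel removes.

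## 5 Conclusion and discussion

For densities with regular tails, the tail of the kernel determines whether an unpruned KDE finds the right number of clusters. The results support slanting the kernel towards the longer tail, at least in one dimension, but they do not support fitting its degrees of freedom to the data. For smooth light-tailed densities they point to a centred multivariate ST kernel with $\nu=3$ and a bandwidth of order $n^{-1/(d+6)}$.

All the statements are asymptotic for a fixed density, and convergence in Theorem 3 may be slow. They concern the tree of $\hat f$ itself, not the graph approximations used in software. Densities with bounded support are not covered, and the boundary case $\gamma=\gamma^*$ is treated only under the assumptions of Theorem 3.

## Appendix

The constants $c,C>0$ may change from line to line, $B(x,r)$ is a ball, and "w.h.p." means with probability tending to one.

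For an ST kernel, $|\nabla^kK|\le CK$ for $k\le3$, and $v\le Cg\le C$. Bernstein's inequality therefore gives, for $k=0,1,2$,

$$\mathrm P\{|\nabla^k\hat f(x)-\nabla^kg(x)|>t\}\le C\exp\Big(-c\min\Big\{\frac{nh^{d+2k}t^2}{v(x)},\ nh^{d+k}t\Big\}\Big). \tag{9}$$

We often use the following *net argument*. For $1/n\le h\le1$ and $k\le2$, the functions $\nabla^k\hat f$ and $\nabla^kg$ are $n^C$-Lipschitz in $(x,h,\theta)$. Suppose that $t\ge n^{-C}$ is also $n^C$-Lipschitz, and that the minimum in (9) is at least $n^c$ on a set of diameter at most $n^C$. A union bound over a net of polynomial size then shows that, w.h.p., the deviation is at most $2t$ on the whole set.

### Proof of Lemma 1

For $(u,s)\in\mathbb R^{d+1}\setminus\{0\}$ put $z=u-s\xi$, $\varrho=(\nu s^2+z^\top\Omega^{-1}z)^{1/2}$ and

$$H(u,s)=c_\theta\,\varrho^{-d-\nu}\,T\big(\sqrt{\nu+d}\,\lambda^\top z/\varrho;\ \nu+d\big),$$

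with $c_\theta$ chosen so that $K(u)=H(u,1)$. The function $H$ is positive, smooth in $(u,s,\theta)$, and homogeneous of degree $-d-\nu$ in $(u,s)$. Compactness of the unit sphere gives (a) and (b), with $\kappa(u)=H(u,0)$.

Part (c) is the quasi-concavity of the ST density; compare Azzalini and Regoli (2012). With $z=u-\xi$, the kernel $K(u)$ is proportional to

$$\int\mathbf 1\{w\le\lambda^\top z\}\,(\nu+z^\top\Omega^{-1}z+w^2)^{-(\nu+d+1)/2}\,dw.$$

The integrand is $s$-concave in $(z,w)$ with $s=-1/(\nu+d+1)$, meaning that its $s$th power is convex. Integrating one variable out of an $s$-concave function with $s>-1$ gives an $s/(1+s)$-concave function (Brascamp and Lieb, 1976). So $K^{-1/(d+\nu)}$ is convex, and $K$ is nonincreasing along rays from $u_0$. ∎

### Proof of Lemma 2

The maximizers $u_0$ are bounded on $\Theta$, and translating $K$ by $u_0$ translates $g$ by $hu_0$. We may therefore assume $u_0=0$, so that $\tau\le0$.

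Fix $a\in(0,\alpha)$ and let $b(y)=\operatorname{div}(yf(y))=d\,f(y)+y^\top\nabla f(y)$. By (A2), $b(y)\le-af(y)$ for large $|y|$. By the divergence theorem, $\int_{|y|\le r}b=r\int_{|y|=r}f\to0$ as $r\to\infty$. Hence $b$ is integrable, and we can fix $r$ such that

$$b\le-af\ \text{ on }|y|>r,\qquad\int_{|y|\le r}b\le\tfrac14,\qquad\int_{|y|\le r}f\ge\tfrac34.$$

Writing $x=(x-y)+y$ and integrating the second part by parts gives

$$x^\top\nabla g(x)=\int\Big\{b(y)+\tau\Big(\frac{x-y}h\Big)f(y)\Big\}K_h(x-y)\,dy. \tag{10}$$

On $|y|>r$ the expression in braces is at most $-af(y)$.

By Lemma 1, $|\nabla\log K_h(z)|\le C/|z|$. So as $|x|\to\infty$ we have $K_h(x-y)/K_h(x)\to1$ and $\tau((x-y)/h)\to-(d+\nu)$, uniformly in $|y|\le r$, $h\le1$ and $\theta$. For large $|x|$, the ball $|y|\le r$ therefore contributes at most $-K_h(x)/3$ to (10), and between $K_h(x)/2$ and $2K_h(x)$ to $g(x)$. It follows that $x^\top\nabla g(x)\le-\min\{a,1/6\}\,g(x)$ and $g(x)\ge K_h(x)/2$. With Lemma 1(a), this gives (4). ∎

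### Proof of Theorem 1

Put $\delta=\varepsilon/2$, and choose a finite $a\in(0,\alpha)$ with $\gamma^*(\nu,a)\ge\gamma^*(\nu,\alpha)-\delta$ on $\Theta$. For large $n$, (6) gives $n^{-\gamma^*(\nu,a)+\delta}\le h\le1$. This forces $a>d+1+\nu$. With $r_*=h^{-\nu/(a-\nu)}$ and $r_n=n^{1/a}$, it also gives

$$nh^{d+4}\ge n^\delta,\qquad n(h/r_*)^{d+2+\nu}\ge n^\delta,\qquad n(h/r_n)^{d+1+\nu}\ge n^\delta. \tag{11}$$

Take $R$ as in Lemma 2, so large that all critical points of $f$ satisfy $|x|<R$. All bounds below are uniform in $(\theta,h)$.

*Step 1: $|x|\le R$.* On any fixed ball, $g\to f$ in $C^2$. To see this, take a smooth compactly supported $\chi$ equal to one near the ball. Then $(\chi f)*K_h\to\chi f$ in $C^2$, and $(1-\chi)f$ contributes $O(h^\nu)$ by (3). By (9) with $t=n^{-\delta/4}$, (11) and the net argument, $\hat f\to f$ in $C^2$ on the ball, in probability.

By nondegeneracy and the inverse function theorem, w.h.p. $\hat f$ has exactly one critical point near each critical point of $f$. It is nondegenerate with the same index, and there are no others in $|x|\le R$.

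*Step 2: $R\le|x|\le r_n$.* Apply (9) with $k=1$ and $t=c_0g(x)/(4|x|)$, and put $w=h/|x|\le1$. By (4) and (11), $nh^{d+1}t\ge cnw^{d+1+\nu}\ge cn^\delta$. It remains to bound from below

$$S(x)=\frac{nh^{d+2}g(x)^2}{|x|^2v(x)}.$$

If $|x|\le r_*$, then $v\le Cg$ gives $S(x)\ge cnw^{d+2+\nu}\ge cn^\delta$.

If $r_*<|x|\le r_n$, split the expectation defining $v$ at $|X|=|x|/2$. This gives $v(x)\le C|x|^{-d-a}+Ch^{-d}w^{2d+2\nu}$, and hence

$$S(x)\ge c\min\{nw^{d+2+2\nu}|x|^a,\ nw^2\}.$$

The second term is at least $nw^{d+1+\nu}\ge n^\delta$. The first is a multiple of a power of $|x|$, so it is smallest at $r_*$ or at $r_n$. At $r_*$ it equals $n(h/r_*)^{d+2+\nu}$, and at $r_n$ it is at least $\{n(h/r_n)^{d+1+\nu}\}^2$. Both values are at least $n^\delta$.

By the net argument, w.h.p. $|\nabla\hat f-\nabla g|\le|\nabla g|/2$ on the whole region. So $\hat f$ has no critical point there.

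*Step 3: $|x|\ge r_n$.* Since $a<\alpha$, we have $\max_i|X_i|=o_P(r_n)$. Uniformly in $i$ and $x$,

$$\frac{x^\top\nabla K_h(x-X_i)}{K_h(x-X_i)}=\tau\Big(\frac{x-X_i}h\Big)+O\Big(\frac{|X_i|}{|x-X_i|}\Big)=-(d+\nu)+o_P(1).$$

So w.h.p. $x^\top\nabla\hat f(x)<0$ on this region, and $\hat f$ is exact.

Finally, $\hat f$ vanishes at infinity and w.h.p. has no critical point in $|x|\ge R$. For any $R'\ge R$, its supremum over $|x|\ge R'$ is therefore attained on $|x|=R'$. Step 1 on the ball of radius $R'$, with $R'$ arbitrarily large, gives $\sup|\hat f-f|\to0$ in probability. ∎

### Two auxiliary lemmas

For balls $B_n=B(x_n,\rho)$ with $\rho=\rho_n$, write $f_n=f(x_n)$. Call the sequence *flat* if

$$\sup_{B(x_n,2\rho)}\big(\rho|\nabla f|+\rho^2|\nabla^2f|\big)=o(f_n).$$

In that case $f\sim f_n$ uniformly on $B(x_n,2\rho)$.

Under (A3), the balls are flat whenever $|x_n|\to\infty$, $f_n\ge n^{-C}$ and $\rho\le|x_n|n^{-\varepsilon}$. Indeed, (A3) gives the required bound at all points of $B(x_n,2\rho)$ where $f\in[f_n/2,2f_n]$. Along a segment from $x_n$, the density therefore cannot leave that interval.

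**Lemma 3** *Let $K$ have decay $\nu$, let $B_n$ be flat, and let $\rho/h\to\infty$. Uniformly in $x\in B_n$, we have $g(x)\ge(1-o(1))f_n$ and*

$$|\nabla^kg(x)|\le C\rho^{-k}(f_n+h^\nu\rho^{-d-\nu}),\qquad k=0,1,2. \tag{12}$$

*Also, uniformly over functions $G$ with $|G(u)|\le C(1+|u|)^{-d-\nu}$,*

$$h^{-d}\,\mathrm E\,G\Big(\frac{x-X}h\Big)^2=\Big(\int G^2+o(1)\Big)f_n+O(h^{d+2\nu}\rho^{-2d-2\nu}). \tag{13}$$

**Proof** Let $\chi$ be a cutoff supported in $B(x,\rho)$ and equal to one on $B(x,\rho/2)$, with $|\nabla^k\chi|\le C\rho^{-k}$. Then $|\nabla^k(\chi f)|\le C\rho^{-k}f_n$. For $|z|\ge\rho/2$ we have $|\nabla^kK_h(z)|\le Ch^\nu\rho^{-d-\nu-k}$. Writing $g=(\chi f)*K_h+((1-\chi)f)*K_h$ gives (12). The other two claims follow by splitting the expectation at $|X-x|=\rho$. ∎

The next lemma produces local maxima. Its proof uses a change of measure, as in Cramér's lower bound for large deviations.

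**Lemma 4** *Let $K$ be a $C^\infty$ density such that $K$, $\nabla K$ and $\nabla^2K$ are bounded and square integrable. Put $\Lambda=nh^df_n$ and $L=d\log(\rho/h)$. Suppose that $\mathrm P(X\in B_n)\to0$, $L\ge c\log n$ and $\Lambda/\log n\to\infty$. Suppose also that $f\sim f_n$ and $v\sim f_n\int K^2$ uniformly on $B_n$, and that*

$$\sup_{B_n}\frac{nh^{d+4}|\nabla^2g|^2}{f_nL}\to0,\qquad\limsup_n\,\sup_{B_n}\frac{nh^{d+2}\|\nabla g\|^2}{f_nL}<2. \tag{14}$$

*Then w.h.p. $N(\hat f)\ge n^{c'}$, for some $c'>0$.*

**Proof** Since $e^L\Lambda\asymp n\mathrm P(X\in B_n)$, we have $L\asymp\log n$. Choose $\delta>0$ such that the upper limit in (14) is less than $2(1-3\delta)$.

*Step 1: a perturbation that creates a mode.* By the Fourier transform, the functions $\partial_k\partial_lK$, $k\le l$, are linearly independent and orthogonal to all the $\partial_jK$. So there is a linear combination $\zeta(y)$ of the functions $(\partial_k\partial_lK)(-y)$ with $\int(\nabla^2K)(-y)\zeta(y)\,dy=-I$. For $\|m\|^2\le2(1-3\delta)$, put

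$$\varphi_m(y)=-m^\top V^{-1}(\nabla K)(-y)+\eta\,\zeta(y),\qquad F_m(u)=m^\top u+(K*\varphi_m)(u).$$

Fix $\eta>0$ so small that $\int\varphi_m^2=\|m\|^2+\eta^2\int\zeta^2\le2(1-2\delta)$.

We have $\nabla F_m(0)=0$ and $\nabla^2F_m(0)=-\eta I$, and $\nabla^2F_m(u)$ is jointly continuous in $(m,u)$. Hence there are $r\in(0,1)$ and $\beta>0$, not depending on $m$, such that

$$F_m(u)\le F_m(0)-9\beta\qquad\text{for }|u|=r. \tag{15}$$

Let $\varphi_m^M=\varphi_m\mathbf 1\{|y|\le M\}$. By the Cauchy–Schwarz inequality, $\sup|K*(\varphi_m-\varphi_m^M)|\le\beta$ for all these $m$ once the constant $M>1$ is large.

*Step 2: localization.* Pack in $B_n$ a number of order $e^L$ of disjoint balls $B(z_j,Mh)$. For a given $j$, put $Y_i=(X_i-z_j)/h$. By Taylor's formula and (14), uniformly in $j$ and $|u|\le1$,

$$Z_j(u):=\frac{nh^d\{\hat f(z_j+hu)-g(z_j)\}}{\sqrt{\Lambda L}}=m_j^\top u+o(1)+W_j(u)+U_j(u).$$

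Here $m_j=nh^{d+1}\nabla g(z_j)/\sqrt{\Lambda L}$ satisfies $\|m_j\|^2\le2(1-3\delta)$. The terms $W_j$ and $U_j$ are the centred sums of $K(u-Y_i)/\sqrt{\Lambda L}$ over $|Y_i|\le M$ and over $|Y_i|>M$, respectively.

The assumptions on $f$ and $v$ give $\operatorname{Var}U_j(u)\le(\epsilon_M+o(1))/L$, where $\epsilon_M=\int_{|y|>M-1}K^2$. Since $L=o(\Lambda)$, Bernstein's inequality gives

$$\mathrm P\{|U_j(u)|>\beta/2\}\le2\exp\{-\beta^2L/(8\epsilon_M+o(1))\}.$$

Fix $M$ so large that this is $O(n^{-d-2})$. There are $O(n)$ indices $j$, and each $U_j$ is $Cn$-Lipschitz. A union bound over nets of $O(n^d)$ points shows that w.h.p. $\max_j\sup_{|u|\le1}|U_j(u)|\le\beta$.

*Step 3: the perturbation occurs in many balls.* Let $E_j$ be the event that $\sup_{|u|\le1}|W_j-K*\varphi^M_{m_j}|\le\beta$. These events depend only on the observations in $B_n$. The total variation distance between the binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984). At a cost of $\mathrm P(X\in B_n)\to0$, we may therefore replace those observations by a Poisson process of intensity $nf$. The $E_j$ are then independent.

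Fix $j$, and write $\varphi=\varphi^M_{m_j}$ and $t=\sqrt{L/\Lambda}\to0$. The points $Y_i$ in $|y|\le M$ have intensity $\Lambda\omega(y)$, where $\omega\to1$ uniformly. Let $\tilde{\mathrm P}$ be the Poisson law with intensity $\Lambda\omega(1+t\varphi)$.

Under $\tilde{\mathrm P}$, the mean of $W_j$ is $K*\varphi+o(1)$ uniformly on $|u|\le1$. Also, $W_j$ and its derivatives up to order $d$ have variance $O(1/L)$ there. The Sobolev inequality on the unit ball gives $\tilde{\mathrm P}(E_j)\to1$.

The log-likelihood ratio is $\log(d\tilde{\mathrm P}/d\mathrm P)=\sum_i\log(1+t\varphi(Y_i))-\Lambda t\int\omega\varphi$. Under $\tilde{\mathrm P}$ it has variance $O(L)$ and mean

$$\Lambda\int\omega\{(1+t\varphi)\log(1+t\varphi)-t\varphi\}=L\Big(\tfrac12\int\varphi^2+o(1)\Big)\le(1-2\delta+o(1))L.$$

By Chebyshev's inequality it is at most $(1-\delta)L$ with $\tilde{\mathrm P}$-probability tending to one. Hence $\mathrm P(E_j)\ge\frac12e^{-(1-\delta)L}$ for large $n$, uniformly in $j$. By independence, w.h.p. at least $ce^{\delta L}$ of the $E_j$ occur.

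For each such $j$, we have $|Z_j-F_{m_j}|\le4\beta$ on the unit ball. By (15), $\hat f<\hat f(z_j)$ on the sphere $|x-z_j|=rh$. The component of $\{\hat f\ge\hat f(z_j)\}$ containing $z_j$ lies inside this sphere, so these components are disjoint. ∎

### Proof of Theorem 2

In each case $\varepsilon>0$ is a sufficiently small constant. The constant $C$ in an exponent $C\varepsilon$ does not depend on $\varepsilon$.

*Case 1: $\gamma>\gamma_3$.* By the intermediate value theorem along a ray, choose $x_n$ with $r=|x_n|\to\infty$ and $nf_nr^d=n^{2d\varepsilon}$. By (A2), $r=n^{(1-2d\varepsilon)/\alpha+o(1)}$. Put $\rho=rn^{-\varepsilon}$ and $s=rn^{-3\varepsilon}$.

The balls $B_n$ are flat, so w.h.p. $B_n$ contains at least $cn^{d\varepsilon}$ observations. The expected number of those that have another observation within distance $s$ is $O(n^{d\varepsilon}\cdot nf_ns^d)=O(1)$. So w.h.p. at least $cn^{d\varepsilon}$ of them have no such neighbour.

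Since $\gamma+1/\alpha>1/(d+1+\nu)$, we have $n(h/s)^{d+1+\nu}\to0$, and in particular $s/h\to\infty$. Fix $M$ with $K<\frac12\max K$ on $|u|\ge M$. For an isolated observation $X_i$ and $|u|\le M$, (3) shows that $nh^d\hat f(X_i+hu)-K(u)$ has gradient $O(n(h/s)^{d+1+\nu})=o(1)$ in $u$. So $\hat f$ is larger at some interior point of $B(X_i,Mh)$ than anywhere on its boundary. Each of these disjoint balls therefore contains a component of a level set.

*Case 2: $\gamma_2<\gamma\le\gamma_3$.* Here $\gamma_3\ge0$, so $\alpha\ge d+1+\nu$. Choose $x_n$ with $r=|x_n|\to\infty$ and $f_n=h^\nu r^{-d-\nu}$. By (A2),

$$w:=h/r=n^{-\gamma'+o(1)},\qquad\gamma'=\frac\gamma{1-\nu/\alpha}\in\Big(\frac1{d+2+\nu},\ \frac1{d+1+\nu}\Big].$$

Take $\rho=rn^{-\varepsilon}$. The balls are flat, $\mathrm P(X\in B_n)\to0$, and both $\rho/h$ and $\Lambda=nw^{d+\nu}$ exceed a positive power of $n$. With $G=K$, the last term in (13) is $O(f_nw^{d+\nu}n^{C\varepsilon})=o(f_n)$. By (12), for $k=1,2$,

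$$\sup_{B_n}nh^{d+2k}|\nabla^kg|^2/f_n\le n^{C\varepsilon}\,nw^{d+\nu+2k}\to0.$$

So Lemma 4 applies.

*Case 3: $\gamma_1<\gamma<1/d$.* Since $\gamma_3<1/d$, this covers all remaining values. Let $x_0$ be a maximizer of $f$. As in the proof of Theorem 1, $g\to f$ in $C^2$ near $x_0$. So $g$ has a critical point $x_n\to x_0$. Take $\rho=hn^\varepsilon\to0$.

On $B_n$ we have $|\nabla^2g|\le C$ and $|\nabla g|\le C\rho$. Both $f$ and $v/\int K^2$ tend to $f(x_0)$ there, because $f$ is bounded and continuous. Finally, $\Lambda\ge n^c$ and $n^{1+2\varepsilon}h^{d+4}\to0$. So Lemma 4 applies again. ∎

### Proof of Theorem 3

By passing to subsequences, we may assume that $h$ has an exponent. Theorems 1 and 2 settle every exponent other than $1/D$, so assume it is $1/D$. Put $\ell=\log(1/h)\sim(\log n)/D$. Then $nh^D=h^{o(1)}$, and (8) gives

$$2\Gamma nh^D(\nu\ell)^{1-D/p}\sim2d\ell\,(h/h_n^*)^D. \tag{16}$$

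Let $R$ be as in the proof of Theorem 1, and let $\mathcal A=\{R\le|x|\le\ell^{2/p}\}$. Take $\rho=\ell^{-C_1}$. By (A4), if $C_1$ is large, every sequence of balls of radius $\rho$ centred in $\mathcal A$ is flat. Lemmas 2 and 3 then give, uniformly in $x\in\mathcal A$,

$$\|\nabla g(x)\|\ge\ell^{-C}g(x),\qquad g(x)\ge\ell^{-C}(f(x)+h^\nu),\qquad\sup_{B(x,\rho)}|\nabla^2g|\le\ell^Cg(x). \tag{17}$$

*The signal-to-noise ratio.* Let $\mathcal S=\{x:|\psi(x)-\nu\ell|\le\sqrt\ell\}$. On this shell $q(x)\sim\nu\ell$ and $|x|\asymp\ell^{1/p}$. We claim that, uniformly on $\mathcal S$,

$$\nabla g=-f\nabla q+h^\nu\nabla\kappa+o\big(f|x|^{p-1}+h^\nu|x|^{-d-\nu-1}\big). \tag{18}$$

Use the cutoff $\chi$ from the proof of Lemma 3. The part $\chi f$ contributes $\nabla f(x)+O(h\rho^{-2}f(x))$, because $K$ has a first moment. By (A4), this equals $-f\nabla q+o(f|x|^{p-1})$.

The remaining part is $\int(1-\chi)(y)f(y)\nabla K_h(x-y)\,dy$. By Lemma 1(b), the region $|y|\le|x|^{1/2}$ contributes $h^\nu\{\nabla\kappa(x)+o(|x|^{-d-\nu-1})\}$. Its complement has probability $O(e^{-c\sqrt\ell})$, and so contributes $O(h^\nu\rho^{-d-\nu-1}e^{-c\sqrt\ell})$. This proves (18).

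The two main terms in (18) have negative radial components, of orders $f|x|^{p-1}$ and $h^\nu|x|^{-d-\nu-1}$. The error is therefore negligible relative to their sum. On $\mathcal S$, it follows that

$$\frac{\|\nabla g\|^2}f\sim f\|\nabla q\|^2-2h^\nu\langle\nabla q,\nabla\kappa\rangle+\frac{h^{2\nu}\|\nabla\kappa\|^2}f\ \ge\ 2h^\nu J\ \ge\ 2\Gamma h^\nu q^{1-D/p}. \tag{19}$$

The last step uses that $J$ is homogeneous of degree $p-D$. On $\mathcal A\setminus\mathcal S$, (17) gives the larger lower bound $\ell^{-C}h^\nu e^{\sqrt\ell}$. With (16), we obtain

$$\inf_{\mathcal A}\frac{nh^{d+2}\|\nabla g\|^2}f\ge(1-o(1))\,2d\ell\,(h/h_n^*)^D. \tag{20}$$

*Part (i).* Step 1 of the proof of Theorem 1 covers $|x|\le R$, because $\nu>2$. Step 3 covers $|x|\ge\ell^{2/p}$, because $\max_i|X_i|=O_P(\ell^{1/p})$. It remains to exclude critical points from $\mathcal A$.

For $x\in\mathcal A$, let $e=V^{-1}\nabla g(x)/\|\nabla g(x)\|$. Then $e^\top Ve=1$ and $e^\top\nabla g(x)=\|\nabla g(x)\|$. Choose $\eta\in(0,1)$ with $(1-\eta)^2(1+\varepsilon)^D>1+\varepsilon$, and put $t=(1-\eta)\|\nabla g(x)\|\ge h^\nu\ell^{-C}$. Bernstein's inequality and (13) with $G=e^\top\nabla K$ give

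$$\mathrm P\{e^\top\nabla\hat f(x)<\eta\|\nabla g(x)\|\}\le\exp(-1/\Delta),\qquad\Delta=\frac{(2+o(1))f(x)}{nh^{d+2}t^2}+\frac{\ell^Ch^{2\nu}}{nt^2}+\frac C{nh^{d+1}t}.$$

The last two terms of $\Delta$ are at most $\ell^C/n$ and $h^{1+o(1)}$. By (20), the probability is therefore at most $h^{d(1+\varepsilon)}$ for large $n$. The set $\mathcal A$ has a net of mesh $h^{1+\varepsilon/2}$ with at most $\ell^Ch^{-d(1+\varepsilon/2)}$ points. So w.h.p. $|\nabla\hat f(x)|\ge\ell^{-C}g(x)$ at every point $x$ of the net.

Next apply (9) with $k=2$ and $t=h^{-1-\varepsilon/4}g$ on the $h$-neighbourhood of $\mathcal A$. Since $|\nabla g|\le Cg/h$, the function $g$ changes by at most a constant factor over a distance $h$. The minimum in (9) is thus at least $cnh^{d+2-\varepsilon/2}g\ge h^{-\varepsilon/2+o(1)}$. By the net argument and (17), w.h.p. $|\nabla^2\hat f|\le3h^{-1-\varepsilon/4}g$ on that neighbourhood.

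Within distance $h^{1+\varepsilon/2}$ of a net point $x$, the gradient of $\hat f$ therefore changes by $O(h^{\varepsilon/4}g(x))$. It cannot vanish there, which proves (i).

*Part (ii).* Let $z$ attain the minimum in (7). By the intermediate value theorem, the ray through $z$ contains a point $x_n\in\mathcal S$ at which $f\|\nabla q\|=h^\nu\|\nabla\kappa\|$. At this point both inequalities in (19) are equalities, and $\psi(x_n)=\nu\ell+O(\log\ell)$. Hence $B_n=B(x_n,\rho)\subset\mathcal S$, and uniformly on $B_n$,

$$\frac{nh^{d+2}\|\nabla g\|^2}{f_n}\sim2d\ell\,(h/h_n^*)^D\le2d\ell\,(1-\varepsilon).$$

Since $L\sim d\ell$, the second condition in (14) holds. We also have $f_n=h^{\nu+o(1)}$ and $\Lambda=h^{-2+o(1)}$. By Lemma 3, $v\sim f_n\int K^2$ and $nh^{d+4}|\nabla^2g|^2/f_n\le h^{2+o(1)}$ on $B_n$. Lemma 4 now proves (ii). ∎

### Proof of Theorem 4

Here $g=\prod_jg_j$ and $v=\prod_jv_j$, where $g_j$ and $v_j$ are the univariate versions of (1). So $g\to f$ in $C^2$ on compact sets. We still have $|\nabla^kK|\le CK$, so (9) and the net argument remain valid.

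Let $\gamma<\gamma^*(\nu,\infty)$, and take $R$ large and $\varepsilon$ small. Step 1 of the proof of Theorem 1 applies on the cube $\max_j|x_j|\le R$.

Where $R\le\max_j|x_j|\le n^\varepsilon$, Lemma 2 applied to the largest coordinate gives $|\nabla g|\ge cn^{-\varepsilon}g$. Lemma 2 applied to each factor, with the positivity of $f_j$ on $[-R,R]$, gives $g\ge h^\nu n^{-C\varepsilon}$. With $k=1$ and $t=cn^{-\varepsilon}g/4$, the minimum in (9) is at least $n^{1-C\varepsilon}h^{d+2+\nu}\ge n^c$. So w.h.p. this region contains no critical point.

Finally, $\max_i|X_i|=o_P(n^\varepsilon)$. As in Step 3 of the proof of Theorem 1, w.h.p. $x_j\partial_j\hat f(x)<0$ whenever $|x_j|>n^\varepsilon$. So $\hat f$ is exact w.h.p.

Now let $\gamma>\gamma^*(\nu,\infty)$. If $\gamma>1/(d+4)$, Case 3 of the proof of Theorem 2 applies unchanged. Otherwise $d<1/\gamma<d+2+\nu$, so there is $s\in(0,1]$ with

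$$d+s\nu<1/\gamma<d+2+s\nu.$$

Choose $x_n$ with coordinates $x_{nj}\to\infty$ such that $f_j(x_{nj})=h^{s\nu_j}$, and take $\rho=n^{-\varepsilon}$. Then $f_n=h^{s\nu}$. Lemma 3 applied to each factor shows that, on $B_n$, we have $f\sim f_n$, $v\sim f_n\int K^2$ and $|\nabla^kg|\le n^{C\varepsilon}f_n$ for $k=1,2$. For small $\varepsilon$, both $\rho/h$ and $\Lambda=nh^{d+s\nu}$ exceed a positive power of $n$, while $n^{1+C\varepsilon}h^{d+2+s\nu}\to0$. Lemma 4 completes the proof. ∎
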